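# Semialgebraic differential variational inequalities on compact sets: solutions exist but need not be computable

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies finite-dimensional differential variational inequalities (DVIs) with no monotonicity assumption and no restriction on the index. Suppose that the constraint set is compact and convex and that the data are continuous and semialgebraic, with coefficients that may depend analytically on time. We prove that a solution starts from every initial state. It is analytic immediately to the right of every instant, and it is global under linear growth. The same holds for quasi-variational inequalities with continuously moving sets. The proof combines Kakutani's theorem with resolution of singularities and the theory of maximal Hardy fields. We give local applications to unbounded sets and to frictional contacts that do not jam. The theorem fails for $C^\infty$ coefficients. It also fails for boundary-value problems: a convex linear-quadratic Nash game with compact control sets may have no open-loop equilibrium. Finally, we construct a time-invariant affine DVI on a cube, with rational data and a unique state trajectory, whose terminal state is not the limit of any computable sequence. Hence no algorithm converges for all linear complementarity systems with a unique state trajectory.

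## 1 Introduction

The two components of a differential variational inequality each have an existence theorem that asks for little more than continuity. An ordinary differential equation (ODE) with a continuous right-hand side has a local solution, by Peano's theorem. A variational inequality (VI) with a continuous map on a compact convex set has a solution, by the Hartman–Stampacchia theorem [10]. Pang and Stewart [16] joined the two problems in the DVI
$$\dot x=f(t,x,u),\qquad u\in \mathrm{SOL}(K,F(t,x,\cdot)),\qquad x(0)=x^0. \tag{1.1}$$
Their theory needs much more than continuity. Apart from problems that reduce to Lipschitz ODEs, it takes $f$ affine in $u$ and requires the VIs to have convex solution sets, usually through monotonicity. The index is at most two. These hypotheses yield both the existence of solutions and the convergence of time-stepping methods. Yet two of the main sources of DVIs, Nash games and frictional contact, are not monotone in general.

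The hypotheses are used to pass to a weak limit in $u$, and this step fails in the simplest nonmonotone problems. Take $\dot x=u$, $K=[-1,1]$ and $F=-u$. The VI has the solutions $-1,0,1$. Discrete trajectories that alternate between $u=0$ and $u=1$ converge to a path with velocity $1/2$, which is not a solution.

This paper asks whether the hypotheses are needed for the conclusions themselves. The answers for existence and for computation are opposite.

*For existence they are not needed, if the data are semialgebraic.* Theorem 4.2 shows that (1.1) has a local solution whenever $K$ is compact, convex and semialgebraic and $f,F$ are continuous and semialgebraic. Coefficients that are analytic in time are allowed. There is no assumption of monotonicity, linearity in $u$, Lipschitz continuity, finite index, or constraint qualification. Theorems 6.1 and 6.2 show that the result extends neither to $C^\infty$ coefficients nor to two-point boundary conditions, even for affine problems.

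*For computation they cannot be dropped, whatever method is used.* Theorem 7.1 and Corollary 7.1 give a time-invariant affine DVI on a cube, with rational data, that has exactly one state trajectory. No algorithm produces approximations converging to this trajectory, at any rate. If the matrix of the VI were positive semidefinite, the Euler scheme would converge by [16, Theorem 7.4].

The existence proof therefore cannot rest on a convergent algorithm. We instead solve a single implicit step with a modified difference quotient. In the limit of infinitesimal steps, this quotient obeys the algebraic and asymptotic rules of differentiation. Deep results of Aschenbrenner, van den Dries and van der Hoeven [2,4], which we state precisely and use as given, then turn the step into an arc of a true solution.

### 1.1 Structure of paper

Section 2 defines the problem class and discusses earlier work. Section 3 constructs the modified step, and Sect. 4 derives the existence theorem. Section 5 gives two applications with unbounded sets. Section 6 introduces relay systems and uses them to mark the limits of the existence theorem. Section 7 treats computation, and Sect. 8 contains concluding remarks.

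## 2 Formulation of tame DVIs

For a closed convex set $K\subseteq\mathbb R^m$ and a map $\Phi$, we write $\mathrm{SOL}(K,\Phi)$ for the set of $u\in K$ with $(u'-u)^T\Phi(u)\ge0$ for all $u'\in K$. Its elements are the fixed points of $u\mapsto\Pi_K(u-\Phi(u))$, where $\Pi_K$ is the Euclidean projector.

### 2.1 Formal definition

Fix $T>0$. A subset of $[0,T]\times\mathbb R^N$ is *tame* if it is defined by a finite Boolean combination of conditions $P(t,y)>0$ and $P(t,y)=0$. Here each $P$ is a polynomial in $y$ whose coefficients are real analytic on a neighborhood of $[0,T]$. A map, possibly set-valued, is tame if its graph is tame. Semialgebraic sets and maps are tame. By the Tarski–Seidenberg theorem, with the coefficients treated as parameters, quantifying over components of $y$ preserves tameness.

We treat the quasi-variational problem
$$\dot x=f(t,x,u),\qquad u\in\mathrm{SOL}(K(t,x,u),F(t,x,\cdot)) \tag{2.1}$$
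under two assumptions.

(A) The set $U\subset\mathbb R^m$ is nonempty, compact, convex and semialgebraic. The map $K$ is defined on $[0,T]\times\mathbb R^n\times U$ and is continuous in the Hausdorff metric. Its values are nonempty compact convex subsets of $U$.

(B) The maps $f$ and $F$ are continuous on $[0,T]\times\mathbb R^n\times U$, and $f,F,K$ are tame.

The DVI (1.1) is the case $K\equiv U$.

A *weak solution* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ integrable, that satisfies (2.1) almost everywhere. A *regular solution* on $[t_0,b)$ is a pair with the following properties: $x$ is locally Lipschitz, $u$ is right-continuous, and every $t\in[t_0,b)$ is the left endpoint of an open interval on which $(x,u)$ is analytic and satisfies (2.1).

The points that lie in none of these open intervals are left endpoints of pairwise disjoint intervals, so there are at most countably many. A regular solution is therefore a weak solution on compact subintervals.

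### 2.2 Connections to existing results

When $f(t,x,\mathrm{SOL}(K,F(t,x,\cdot)))$ is convex, existence follows from the theory of differential inclusions [16, Sect. 6]. At the other extreme, Bielawski and Górniewicz [7] solve implicit differential equations whose algebraic part has zero-dimensional solution sets, by selecting the solutions of nonzero fixed point index. Neither approach covers solution sets with nonconvex connected components.

Van der Schaft and Schumacher [18] construct smooth continuations for complementarity systems with a uniform relative degree and a P-matrix condition. For linear time-invariant systems, Heemels, Schumacher and Weiland [13] use the Laplace transform to obtain an initial arc from a complementarity problem over the rational functions. We share with them the idea of first solving the problem in an ordered field, but our data may be nonlinear and time-varying. Polynomial DVIs on compact sets have recently been studied by moment relaxations in [14].

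In asymptotic differential algebra, the closest result is the intermediate value property for one differential polynomial in one unknown [3,4].

On the computational side, Collins and Graça [9] prove computability of unique solutions for convex-valued differential inclusions. Asarin and Maler [1] use nested accumulations of switches to recognize arithmetical sets with discontinuous, piecewise constant vector fields. Section 7 borrows their idea of nesting. What has to be added is a realization by a VI with affine data, and uniqueness among all weak solutions.

## 3 A logarithmic Euler step

In this section (A) and (B) hold, and the initial time and state are $0$. An implicit Euler step replaces $\dot x$ by $x/h$, and is solvable by Brouwer's theorem. Its defect is that it ignores the product rule: it assigns the rate $x^2/h$ to $x^2$, instead of $2x^2/h$. At high index such errors can change the solution of the VI.

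We use instead the continuous function
$$\ell(r)\equiv r\log|r|,\qquad \ell(0)\equiv0,$$
which satisfies
$$\ell(ab)=a\,\ell(b)+b\,\ell(a). \tag{3.1}$$
Thus $\ell(x)/\ell(h)$ is a difference quotient that obeys the product rule. It is exact for $x=h^p$. It is not additive, but the lemma below shows that on any finite list of polynomials, $\ell$ agrees with a directional derivative up to a controlled error.

We need the following form of Hironaka's theorem [8, Corollary 4.9]. Let $g\not\equiv0$ be real analytic on a connected open set $W\subseteq\mathbb R^\nu$. Then there is a proper surjective analytic map $\pi$ from a real analytic manifold onto $W$ such that, in suitable coordinates centered at any given point, $g\circ\pi$ is a monomial times a nonvanishing analytic function.

Let $\mathcal A$ be the ring of germs of real analytic functions at $t=0$.

**Lemma 3.1** *Let $\mathcal P\subset\mathcal A[y_1,\dots,y_N]$ be finite. There exist $\tau,C>0$ such that for every $z=(t,y)\in[-\tau,\tau]\times\mathbb R^N$ the set*
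$$\Xi(z)\equiv\{\xi\in\mathbb R^{1+N}:\ |\nabla P(z)^T\xi-\ell(P(z))|\le C|P(z)|\ \text{ for all }P\in\mathcal P\}$$
*is nonempty.*

*Proof* For a tangent vector $\xi$ at $z$, let $E(P)\equiv\nabla P(z)^T\xi-\ell(P(z))$. This quantity does not depend on the coordinates. By (3.1),
$$E(PQ)=P\,E(Q)+Q\,E(P). \tag{3.2}$$
Functions that vanish identically impose no condition and may be discarded.

We first prove the assertion on a compact box, for finitely many functions analytic on a connected neighborhood of the box. Apply Hironaka's theorem to their product. The ring of convergent power series is factorial. Hence each point of the manifold has a compact coordinate neighborhood on which every function of the list takes the form $P\circ\pi=s^\gamma e(s)$, with $e$ nonvanishing.

At a point $s$ of this neighborhood take the vector $\tilde\xi=(\ell(s_1),\ell(s_2),\dots)$. For this vector $E(s_j)=0$. So (3.2) gives
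$$E(P\circ\pi)=s^\gamma E(e)=(P\circ\pi)\,E(e)/e,$$
and $E(e)/e$ is bounded on the neighborhood. Since $\pi$ is proper, finitely many such neighborhoods cover the preimage of the box. Since $\pi$ is surjective, the vectors $\xi=d\pi(\tilde\xi)$ prove the assertion on the box.

Now choose $\tau$ so that all coefficients are analytic near $[-\tau,\tau]$. For $I\subseteq\{1,\dots,N\}$, consider the region where $|y_i|\ge1$ for $i\in I$ and $|y_i|\le1$ for $i\notin I$. Use the coordinates $\eta_i=1/y_i$ for $i\in I$ and $\eta_i=y_i$ otherwise. Each $P\in\mathcal P$ equals $\tilde P/\mu$, where $\tilde P\in\mathcal A[\eta]$ and $\mu$ is a monomial in $(\eta_i)_{i\in I}$. This monomial does not vanish on the region.

Apply the first part to all the functions $\tilde P$ and $\mu$ on $[-\tau,\tau]\times[-1,1]^N$, and call the constant $C_I$. By (3.2), $\mu E(P)=E(\tilde P)-PE(\mu)$. Hence $|E(P)|\le2C_I|P|$. The finitely many regions cover $\mathbb R^N$. □

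We apply the lemma to $x$, $u$ and their derivatives of all orders. Introduce indeterminates $w^{(k)}=(x^{(k)},u^{(k)})$ for $k\ge0$, and let
$$\mathcal D\equiv\mathcal A[w^{(0)},w^{(1)},\dots],\qquad P'\equiv\frac{\partial P}{\partial t}+\sum_{k\ge0}(\nabla_{w^{(k)}}P)^Tw^{(k+1)}.$$
The map $P\mapsto P'$ is a derivation of $\mathcal D$. Define the tame set
$$Z\equiv\{(t,x,v,u):\ u\in U,\ v=f(t,x,u),\ u\in\mathrm{SOL}(K(t,x,u),F(t,x,\cdot))\},$$
and fix $R>\max_{u\in U}\|f(0,0,u)\|_\infty$.

**Proposition 3.1** *Let $\mathcal P\subset\mathcal D$ be finite. There exists $C\ge1$ such that, for every sufficiently small $h>0$, there are a scalar $\lambda<0$ and a sequence of real vectors $\mathbf w=(w^{(0)},w^{(1)},\dots)$ satisfying*
$$\|x^{(0)}\|_\infty\le Rh,\qquad (h,x^{(0)},x^{(1)},u^{(0)})\in Z, \tag{3.3}$$
$$|\lambda P'(h,\mathbf w)-\ell(P(h,\mathbf w))|\le C|P(h,\mathbf w)|,\qquad\forall P\in\mathcal P. \tag{3.4}$$

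*Proof* Choose $N$ so that the members of $\mathcal P$ involve only $t$ and $y=(w^{(0)},\dots,w^{(N)})$. Add $t$ and all components of $y$ to $\mathcal P$, and apply Lemma 3.1 with $C\ge1$. Every $\xi=(\lambda,\xi_y)\in\Xi(h,y)$ satisfies
$$|\lambda-h\log h|\le Ch,\qquad |(\xi_y)_i-\ell(y_i)|\le C|y_i|. \tag{3.5}$$
Fix a small $h$. Then $\lambda$ is confined to a compact interval of negative numbers. Put
$$V(y)\equiv\{\xi_y/\lambda:\ (\lambda,\xi_y)\in\Xi(h,y)\}.$$
This set is nonempty. It is convex, being the perspective image of a convex set. The map $V$ has a closed graph.

By (3.5), the block of an element of $V(y)$ that corresponds to $w^{(k)}$ is bounded in terms of $h$ and $w^{(k)}$ alone. Let $Q_0\equiv[-Rh,Rh]^n\times U$. We can then choose compact cubes $Q_1,\dots,Q_{N+1}$, one after another, so that
$$V(y)\subseteq Q_1\times\dots\times Q_{N+1},\qquad\forall y\in Q_0\times\dots\times Q_N.$$
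Write $w^{(0)}=(x,u)$. Define a set-valued self-map of $Q_0\times\dots\times Q_{N+1}$ by
$$\begin{aligned}
x&\mapsto\Pi_{[-Rh,Rh]^n}\big(x-x^{(1)}+f(h,x,u)\big),\\
u&\mapsto\Pi_{K(h,x,u)}\big(u-F(h,x,u)\big),\\
(w^{(1)},\dots,w^{(N+1)})&\mapsto V(w^{(0)},\dots,w^{(N)}).
\end{aligned}$$
The first two components are continuous by (A) and (B). Kakutani's theorem gives a fixed point, which we extend by $w^{(k)}=0$ for $k>N+1$.

By the third component, $\lambda\,(1,w^{(1)},\dots,w^{(N+1)})\in\Xi(h,y)$ for some $\lambda<0$. This is (3.4). By the second component, $u$ solves the quasi-variational inequality.

It remains to show that $x^{(1)}=f(h,x,u)$. This follows from the first component if $\|x\|_\infty<Rh$. Suppose instead that $x_i=\pm Rh$ for some $i$. The first component then gives $\pm x_i^{(1)}\le\pm f_i(h,x,u)$. On the other hand, (3.5) gives
$$\pm x_i^{(1)}=R\,\frac{\log(Rh)+e_1}{\log h+e_2},\qquad |e_1|,|e_2|\le C.$$
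The right-hand side tends to $R$ as $h\downarrow0$, uniformly in $e_1,e_2$. For small $h$ this contradicts the choice of $R$. □

## 4 Existence of solutions

### 4.1 Hardy fields

A *Hardy field* is a field of germs at $s=+\infty$ of differentiable real functions that is closed under $d/ds$. Each of its elements has an eventually constant sign, which orders the field, and each is eventually monotone. A Hardy field is *analytic* if its germs have real analytic representatives.

The algebraic counterpart is the following [2, Sect. 10.5]. A *pre-H-field* is an ordered field $L$ with a derivation $\delta$ and a convex subring $\mathcal O\ni1$, with maximal ideal $\mathfrak o$, such that

(i) $\delta g>0$ whenever $g>0$ and $g\notin\mathcal O$;

(ii) $\delta a\in(\delta g/g)\,\mathfrak o$ whenever $a\in\mathcal O$ and $0\ne g\in\mathfrak o$.

Here $\mathfrak o$ consists of $0$ and the elements $g\neq0$ with $1/g\notin\mathcal O$. An extension of $L$ must induce the given order, derivation and subring on $L$. The field is *grounded* if one of the quotients $\delta g/g$, with $0\ne g\in\mathfrak o$, is an $\mathcal O$-multiple of each of the others. Every Hardy field is a pre-H-field, with $\mathcal O$ the ring of bounded germs.

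The theory singles out a class of pre-H-fields called *H-closed*, namely the $\omega$-free newtonian Liouville closed H-fields. We need only the following facts about this class.

**Theorem 4.1** (Aschenbrenner–van den Dries–van der Hoeven)

(a) *Every pre-H-field has an H-closed extension.*

(b) *Let $\mathbf k$ be a grounded pre-H-field. Consider a finite system of polynomial equations and inequalities, with coefficients in $\mathbf k$, in finitely many unknowns and their derivatives. If it is solvable in one H-closed extension of $\mathbf k$, then it is solvable in every H-closed extension of $\mathbf k$.*

(c) *Every analytic Hardy field is contained in an H-closed analytic Hardy field.*

Part (a) is in [2, Sects. 16.3 and 16.4]. Part (b) is the quantifier elimination theorem [2, Theorem 16.0.1], together with the fact that a grounded pre-H-field has only one $\Lambda\Omega$-cut [2, Sect. 16.3]. Part (c) is the analytic version of the main theorem of [4] (Theorem 11.19 there): maximal analytic Hardy fields are H-closed.

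From now on $\mathbf k$ is the fraction field of $\mathcal A$. With $s=1/t$ it is an analytic Hardy field, with derivation $\delta=-t^2\,d/dt$. It is grounded, because each quotient $\delta g/g$ with $0\ne g\in\mathfrak o$ equals $t$ times a unit of $\mathcal A$.

### 4.2 Passage to the limit

We keep the setting of Sect. 3. The conditions
$$\|x\|_\infty\le Rt,\qquad (t,\,x,\,-t^{-2}\delta x,\,u)\in Z \tag{4.1}$$
form a Boolean combination of sign conditions on finitely many members of $\mathcal D$. We fix one such description. The conditions then make sense in every pre-H-field that extends $\mathbf k$.

**Proposition 4.1** *System (4.1) has a solution in a pre-H-field extending $\mathbf k$.*

*Proof* Let $\exp_j$ be the $j$-th iterate of $\exp$. For each finite $\mathcal P\subset\mathcal D$, take $C_{\mathcal P},h_{\mathcal P},\lambda_{\mathcal P},\mathbf w_{\mathcal P}$ as in Proposition 3.1, with $h_{\mathcal P}$ so small that
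$$1/h_{\mathcal P}>\exp_{|\mathcal P|}(C_{\mathcal P}). \tag{4.2}$$
Choose an ultrafilter on the collection of finite subsets of $\mathcal D$ that contains $\{\mathcal P:P\in\mathcal P\}$ for each $P\in\mathcal D$. Let $\mathbb R^*$ be the corresponding ultrapower of $\mathbb R$. It is an ordered field, and $\exp$, $\log$ and $\ell$ act on it coordinatewise. Let $C,h,\lambda\in\mathbb R^*$ be the classes of the three families of scalars.

Since $h_{\mathcal P}\to0$ along the ultrafilter, the class $\varphi(P)$ of the family $P(h_{\mathcal P},\mathbf w_{\mathcal P})$ is well defined. The map $\varphi:\mathcal D\to\mathbb R^*$ is a ring homomorphism, and (3.4) gives
$$|\lambda\varphi(P')-\ell(\varphi(P))|\le C|\varphi(P)|,\qquad\forall P\in\mathcal D. \tag{4.3}$$
In particular $\varphi(P)=0$ implies $\varphi(P')=0$. Hence $\partial\varphi(P)\equiv\varphi(P')$ defines a derivation of $\varphi(\mathcal D)$. It extends to the fraction field $L\subseteq\mathbb R^*$. Applying (4.3) to a numerator and a denominator, we obtain
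$$\Big|\lambda\frac{\partial g}{g}-\log|g|\Big|\le2C,\qquad\forall g\in L\setminus\{0\}. \tag{4.4}$$

Let $\mathcal O^*$ be the set of $a\in\mathbb R^*$ such that $|a|\le\exp_j(C)$ for some finite $j$. This is a convex subring that contains $\mathbb R$ and $C$ and is closed under $\exp$. It is also closed under $\ell$, because $|\ell(r)|\le1+r^2$. By (4.2), $1/h\notin\mathcal O^*$. Equip $L$ with $\mathcal O\equiv\mathcal O^*\cap L$ and $\delta\equiv-h^2\partial$.

We verify the two axioms. If $g>0$ and $g\notin\mathcal O$, then $\log g>2C$. So $\lambda\,\partial g>0$ by (4.4), and $\delta g>0$ because $\lambda<0$. This proves (i).

Next let $a\in\mathcal O$ and $0\ne g\in\mathfrak o$. By (4.4), $|\lambda\,\partial a|\le|\ell(a)|+2C|a|$, so $\lambda\,\partial a\in\mathcal O^*$. Since $1/g\notin\mathcal O^*$, we have $\log|g|\notin\mathcal O^*$, and hence $\lambda\,\partial g/g\notin\mathcal O^*$. The quotient of these two elements is $\delta a/(\delta g/g)$, which therefore lies in $\mathfrak o$. This proves (ii).

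A nonzero element of $\mathbf k$ has the form $t^je(t)$, with $j\in\mathbb Z$, $e\in\mathcal A$ and $e(0)\ne0$. Its image $h^je(h)$ has the sign of $e(0)$. The image lies in $\mathcal O$ exactly when $j\ge0$. Thus $\varphi$ makes $L$ an extension of the pre-H-field $\mathbf k$.

Finally, the sign of $\varphi(P)$ equals the sign of $P(h_{\mathcal P},\mathbf w_{\mathcal P})$ for all $\mathcal P$ in some member of the ultrafilter. By (3.3), the pair $(x,u)=\varphi(w^{(0)})$ solves (4.1). □

### 4.3 The main existence theorem

**Theorem 4.2** *Assume* (A) *and* (B).

(a) *For every $t_0\in[0,T)$ and $x^0\in\mathbb R^n$, problem (2.1) has a regular solution on some interval $[t_0,t_0+\varepsilon)$ with $x(t_0)=x^0$. It can be chosen so that, for each tame set $Y$, the point $(t,x(t),u(t))$ lies in $Y$ either for all $t>t_0$ near $t_0$ or for no such $t$.*

(b) *If in addition $\|f(t,x,u)\|\le c(1+\|x\|)$ for some constant $c$, then for every $x^0$ there is a weak solution on $[0,T]$ with $x(0)=x^0$ that is regular on $[0,T)$.*

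*Proof* (a) Translate $(t_0,x^0)$ to the origin. By Proposition 4.1 and Theorem 4.1(a), system (4.1) is solvable in an H-closed extension of $\mathbf k$. Record the signs that its defining polynomials take at such a solution. By Theorem 4.1(b) and (c), the same signs are attained at some $(x,u)$ in an analytic Hardy field $H\supseteq\mathbf k$.

In the variable $t=1/s$, these germs are analytic functions on an interval $(0,\varepsilon)$. For small $\varepsilon$ they satisfy
$$\|x(t)\|_\infty\le Rt,\qquad (t,x(t),\dot x(t),u(t))\in Z.$$
The components of $u$ are bounded and eventually monotone, so $u$ extends continuously to $t=0$. The derivative $\dot x=f$ is bounded, so $x$ is Lipschitz with $x(0)=0$. The last assertion holds because $P(t,x(t),u(t))$ belongs to $H$ for every $P\in\mathcal A[x,u]$.

(b) Consider the regular solutions with $x(0)=x^0$ on intervals $[0,b)$, $b\le T$, ordered by extension. By (a) and Zorn's lemma there is a maximal one. By Gronwall's inequality its state is bounded and Lipschitz, so $x(b-)$ exists. If $b<T$, part (a) applied at $(b,x(b-))$ extends the solution. Hence $b=T$. □

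*Remark 4.1* The existence assertions extend to data that contain sines, cosines and exponentials of the state. Suppose that the data are obtained by substituting $y=\chi(x)$ in data that satisfy (A) and (B) with state $(x,y)$. Suppose also that $J\chi(x)=\Theta(x,\chi(x))$ for a polynomial matrix $\Theta$. Add the equation $\dot y=\Theta(x,y)f$ with $y(t_0)=\chi(x^0)$, and apply part (a). Both $y(t)$ and $\chi(x(t))$ solve $\dot y=\Theta(x(t),y)\dot x(t)$, so they coincide. The continuation argument is unchanged.

## 5 Problems with unbounded sets

The last assertion of Theorem 4.2(a) allows us to truncate an unbounded set. The artificial constraint is either inactive for all small positive times or active for all of them. The second case can be excluded by a condition at the initial state.

### 5.1 A nonmonotone class

**Theorem 5.1** *Let $K$ be closed, convex and semialgebraic. Let $f$ and $F$ be continuous and tame, and let $\partial_tF$ and $J_xF$ exist and be continuous. Put $\widetilde F\equiv\partial_tF+(J_xF)f$. Suppose that there are $u^{\rm ref}\in K$ and $r>0$ such that every $u\in K$ with $\|u-u^{\rm ref}\|=r$ satisfies*
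$$(u-u^{\rm ref})^TF(0,x^0,u)\ge0,$$
*with $(u-u^{\rm ref})^T\widetilde F(0,x^0,u)>0$ in the case of equality. Then (1.1) has a regular solution on some interval $[0,\varepsilon)$.*

*Proof* Apply Theorem 4.2(a) on the set $\{u\in K:\|u-u^{\rm ref}\|\le r\}$. If $\|u(t)-u^{\rm ref}\|<r$ for small $t>0$, then $u(t)$ solves the VI on $K$, by convexity.

Otherwise $\|u(t)-u^{\rm ref}\|=r$ for all small $t$. Put $\psi(t,x,u)\equiv(u-u^{\rm ref})^TF(t,x,u)$. The truncated VI gives $\psi(t,x(t),u(t))\le0$. Letting $t\downarrow0$ shows that the case of equality occurs at $\bar u=u(0)$. Since $x(t)=x^0+tf(0,x^0,\bar u)+o(t)$, we have
$$0\ge\psi(t,x(t),u(t))-\psi(0,x^0,u(t))=t\,(\bar u-u^{\rm ref})^T\widetilde F(0,x^0,\bar u)+o(t).$$
This contradicts the hypothesis. □

Consider, for example, the mixed-index form $f=f_0(t,x)+B(t,x)u$, $F=G(t,x)+F_0(u)$ of [16, Sect. 8], with $J_xG\,B$ positive definite at $(0,x^0)$. Let $u^{\rm ref}$ solve the initial VI. The sign condition then holds for large $r$ as soon as $(u-u^{\rm ref})^T(F_0(u)-F_0(u^{\rm ref}))\ge0$ for all large $u\in K$.

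### 5.2 Frictional contact

A mechanical system with finitely many unilateral contacts and spatial Coulomb friction is the index-three problem
$$\begin{gathered}
\dot q=v,\qquad M(q)\dot v=k(t,q,v)+\sum_j\lambda_j\big(n_j(q)+D_j(q)b_j\big),\\
0\le\lambda_j\perp g_j(q)\ge0,\qquad b_j\in\mathrm{SOL}(C_j,D_j(q)^Tv).
\end{gathered} \tag{5.1}$$
Here $M$ is symmetric positive definite, $g_j$ is a $C^1$ gap function, and $n_j=\nabla g_j$. The vector $D_j^Tv\in\mathbb R^2$ is the slip velocity, and $C_j$ is the disc about the origin whose radius is the friction coefficient.

Pang and Trinkle [17] solve for the accelerations at one instant, for small friction and for rolling contacts. Ballard and Basseville [6] construct motions of a particle with one contact. Stewart [20] and Halm and Posa [12] construct solutions that may contain impulses. The result below gives motions without impulses, for any number of contacts.

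Call $(q^0,v^0)$ *admissible* if $g_j(q^0)\ge0$ for all $j$, and $n_j^Tv^0\ge0$ whenever $g_j(q^0)=0$. Let $\mathcal J\equiv\{j:g_j(q^0)=0=n_j^Tv^0\}$. With all matrices evaluated at $q^0$, a *jamming ray* is a family $(\nu_j,b_j)_{j\in\mathcal J}$ with
$$\nu_j\ge0,\qquad \sum_{j\in\mathcal J}\nu_j=1,\qquad b_j\in\mathrm{SOL}(C_j,D_j^Tv^0),$$
such that $a\equiv M^{-1}\sum_{j\in\mathcal J}\nu_j(n_j+D_jb_j)$ satisfies, for each $j\in\mathcal J$,
$$\nu_j\,n_j^Ta\le0,\qquad\text{and}\qquad b_j^TD_j^Ta\le0\ \text{ if }D_j^Tv^0=0.$$

**Theorem 5.2** *Let the data of (5.1) be continuous and semialgebraic. If an admissible state has no jamming ray, then (5.1) has a solution starting from it on some interval $[0,\varepsilon)$. The solution is analytic for $t>0$, the pair $(q,v)$ is absolutely continuous, and the forces $\lambda_j$ are integrable.*

*Proof* Let $\Delta\equiv\{\nu\in\mathbb R^{\mathcal J}_+:\sum\nu_j\le1\}$ and $\theta\equiv1-\sum\nu_j$. In a new time $s$, consider the equations
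$$t'=\theta,\qquad q'=\theta v,\qquad Mv'=\theta k+\sum_{j\in\mathcal J}\nu_j(n_j+D_jb_j).$$
Couple them to the VI for $(\nu,b)$ on $\Delta\times\prod_jC_j$ with the map $\big((n_j^Tv)_{j\in\mathcal J},(D_j^Tv)_j\big)$. Theorem 4.2(a) gives a solution starting from $(0,q^0,v^0)$. For small $s>0$, either $\theta\equiv0$ or $\theta>0$.

Suppose that $\theta\equiv0$. Then $q\equiv q^0$ and $v(s)=v^0+sa+o(s)$, where $a$ is formed from $(\nu(0),b(0))$. The VI gives $\nu_jn_j^Tv\le0$ and $b_j^TD_j^Tv\le0$. Divide the first inequality by $s$, and the second as well when $D_j^Tv^0=0$. Letting $s\downarrow0$ shows that $(\nu(0),b(0))$ is a jamming ray.

Hence $\theta>0$, and the VI gives $0\le\nu_j\perp n_j^Tv\ge0$ for $j\in\mathcal J$. Use $t$ as the independent variable. Put $\lambda_j=\nu_j/\theta$ for $j\in\mathcal J$ and $\lambda_j=0$ otherwise. These forces are integrable, since $\lambda_j\,dt=\nu_j\,ds$.

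For $j\in\mathcal J$ and small times there are two cases. If $n_j^Tv\equiv0$, then $g_j\equiv0$. If $n_j^Tv>0$, then $g_j>0$ and $\lambda_j\equiv0$. For $j\notin\mathcal J$, admissibility gives $g_j>0$ for small $t>0$. Thus (5.1) holds. □

There is no jamming ray if the normals $n_j$, $j\in\mathcal J$, are positively linearly independent and the friction coefficients are small, because then $\sum\nu_jn_j^Ta>0$. There is also none, whatever the coefficients, if no contact in $\mathcal J$ is slipping and $0$ is not a convex combination of vectors $n_j+D_jb_j$ with $j\in\mathcal J$ and $b_j\in C_j$. In that case a ray would give $a\ne0$ and $a^TMa\le0$.

## 6 The limits of the existence theorem

### 6.1 Relay systems

Let $\mathrm{Sgn}$ be the set-valued sign, with $\mathrm{Sgn}(0)=[-1,1]$, applied componentwise. A *relay system* has the form
$$\dot x=\phi(\omega),\qquad \omega_i\in\mathrm{Sgn}(a_i(x)).$$
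Here each $a_i$ is affine, $\phi$ is composed of affine functions, maxima and minima, and all coefficients are rational.

**Lemma 6.1** *Every relay system has the same state trajectories as a DVI*
$$\dot x=p+Bu,\qquad u\in\mathrm{SOL}([-1,1]^m,\ q+Cx+D\,\cdot\,) \tag{6.1}$$
*with rational data, where $D$ is lower triangular with diagonal entries in $\{0,1\}$.*

*Proof* The VI on a cube splits into componentwise conditions. The choice $F_i=-a_i(x)$ gives $u_i\in\mathrm{Sgn}(a_i(x))$. We list these components first.

Now let $r$ be a rational affine function of earlier components, scaled so that $|r|\le1$ on the cube. The choice $F_i=u_i-r+1$ gives $u_i=\Pi_{[-1,1]}(r-1)$, that is, $1+u_i=\max(r,0)$. One such component for each maximum or minimum in $\phi$ makes $\phi$ affine in $u$. □

All our examples rest on one device, which tests exactly whether a vector is zero. For $\omega\in\mathbb R^2$ write $\omega^\perp\equiv(-\omega_2,\omega_1)$.

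**Lemma 6.2** *Let $\alpha$ be integrable and almost everywhere positive on a compact interval. Let $(y,\omega)$ be a weak solution there of*
$$\dot y=\alpha(t)\,\omega^\perp,\qquad \omega\in\mathrm{Sgn}(y).$$
*Then $\|y\|_1$ is constant, and $y$ is determined by its initial value. If $y=0$, then $\omega=0$ almost everywhere. If $y\ne0$, then $|\omega_1|=1$ almost everywhere.*

*Proof* We have $\dot y_i=0$ almost everywhere on the set $\{y_i=0\}$. Hence $\frac{d}{dt}\|y\|_1=\omega^T\dot y=0$ almost everywhere. If $y=0$, then $\dot y=0$ forces $\omega=0$.

Suppose that $y\ne0$. In each open quadrant $\omega$ is a fixed vector with entries $\pm1$. Each half-axis is crossed at once; for instance, $\dot y_2=\alpha$ while $y_1>0$. So $y$ runs in a unique way around a level curve of $\|\cdot\|_1$, and spends no time on the axes. □

### 6.2 Smooth coefficients

Flat coefficients whose supports accumulate at the initial time are a familiar source of nonuniqueness in impact problems [5]. Combined with Lemma 6.2, they destroy existence.

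**Theorem 6.1** *There is a DVI (1.1) with $n=3$ and $K=[-1,1]^3$, in which $f$ and $F$ are affine in $(x,u)$ with $C^\infty$ coefficients in $t$, that has no weak solution on any interval $[0,\varepsilon]$.*

*Proof* Let $\zeta\in C^\infty(\mathbb R)$ be positive on $(1/2,1)$ and zero elsewhere. For $k\ge1$ put
$$\zeta_k(t)\equiv2^{-k^2}\zeta(2^kt),\qquad I_k\equiv(2^{-k-1},2^{-k}),\qquad \Gamma_k\equiv\int\zeta_k\,dt.$$
Then $\Gamma_k>\sum_{j>k}\Gamma_j$. The functions $\alpha\equiv\sum_{k\text{ odd}}\zeta_k$ and $\gamma\equiv\sum_{k\text{ even}}\zeta_k$ are $C^\infty$. Consider
$$\dot y=\alpha\,\omega^\perp+\gamma\,(z,0),\qquad \dot z=\alpha\,(1-|\omega_1|),\qquad \omega\in\mathrm{Sgn}(y),$$
with $y(0)=0$ and $z(0)=0$. One extra component of $u$ represents $|\omega_1|$, as in Lemma 6.1. So the system has the stated form.

Suppose that it has a weak solution near $0$, and consider only large $k$. The function $z$ is nondecreasing. For odd $k$, the norm $\|y\|_1$ is constant on $I_k$. For even $k$, the function $z$ has a constant value $z_k$ on $I_k$, and $y$ moves by $(z_k\Gamma_k,0)$ there. Hence, at the left end of an even interval $I_k$,
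$$\|y\|_1\le z_k\sum_{j>k}\Gamma_j. \tag{6.2}$$
If $z_k>0$, it follows that $y\ne0$ at the right end of $I_k$. By Lemma 6.2, $z$ is then constant on $I_{k-1}$, so $z_{k-2}=z_k$.

Thus all positive values $z_k$ are equal. Since $z_k\to0$, the function $z$ vanishes near $t=0$. By (6.2) so does $y$. Lemma 6.2 now gives $\dot z=\alpha>0$ almost everywhere on the odd intervals near $0$, a contradiction. □

### 6.3 The linear-quadratic Nash game revisited

Proposition 10.1 of [16] shows that the time discretizations of a linear-quadratic game have equilibria when the control sets are polytopes and each cost is convex in the player's own variables. To pass to continuous time, a positive semidefinite matrix in the joint VI is assumed there as well. Without that assumption the limiting game may have no equilibrium. Nonconvex sets of static equilibria also underlie the counterexample of Levy and McLennan [15] for stochastic games.

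Take three players with $\dot x_\nu=u_\nu$ and $x_\nu(0)=0$. Their controls are measurable, with $u_1,u_2\in[-1,1]$ and $u_3\in[0,1]$. They minimize, respectively,
$$\theta_1=\int_0^Tu_1x_2\,dt,\qquad
\theta_2=-\int_0^Tu_2x_1\,dt-x_2(T)\,[\,T+x_1(T)-2x_3(T)\,],$$
$$\theta_3=\int_0^T\big(\tfrac12u_3^2-u_3u_1\big)\,dt.$$

**Theorem 6.2** *For every $T>0$, this time-invariant game satisfies the hypotheses of* [16, Proposition 10.1] *and has no open-loop Nash equilibrium.*

*Proof* In each player's own variables, every terminal and running cost is linear, apart from the convex term $\frac12u_3^2$. So the hypotheses hold.

At an equilibrium, $u_3=\max(u_1,0)$ almost everywhere. Therefore
$$c\equiv T+x_1(T)-2x_3(T)=T-\int_0^T|u_1|\,dt.$$
Player 2 does not influence $c$ or $x_1$, and $\theta_2=-\int_0^Tu_2(x_1+c)\,dt$. Player 1 does not influence $x_2$. With $y\equiv(-x_2,x_1+c)$, their optimality gives $(u_1,u_2)\in\mathrm{Sgn}(y)$ almost everywhere. Moreover $\dot y=(u_1,u_2)^\perp$ and $\|y(0)\|_1=|c|$.

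Apply Lemma 6.2. If $c=0$, then $u_1=0$ almost everywhere, so $c=T$. If $c\ne0$, then $|u_1|=1$ almost everywhere, so $c=0$. Both cases are impossible. □

By convexity, each player's first-order conditions are sufficient for optimality. Hence the affine boundary-value DVI of this game [16, (4.5)] has no weak solution, however short the horizon.

## 7 Nonexistence of a convergent computational method

Let $\mathbb N=\{0,1,\dots\}$. A set $S\subseteq\mathbb N$ is *arithmetical* if it is first-order definable in $(\mathbb N,+,\times)$. Every such set has the form
$$S=\{k_1:\ \forall k_2\,\exists k_3\cdots\forall k_{r-1}\,\exists k_r\ \ P(k_1,\dots,k_r)=0\}, \tag{7.1}$$
with $r$ odd and $P$ an integer polynomial. To see this, start from a prenex form and replace each condition $p\ne0$ by $\exists l\,(p^2=l+1)$. Merge the equations by products and sums of squares, and insert dummy quantifiers.

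Define predicates $R_j$ by downward recursion:
$$R_{r+1}(k_1,\dots,k_r)\iff P(k_1,\dots,k_r)\ne0,$$
$$R_j(k_1,\dots,k_{j-1})\iff\exists k_j\ \neg R_{j+1}(k_1,\dots,k_j).$$
Then $S=\{k_1:\neg R_2(k_1)\}$. We build a relay system that evaluates these predicates by $r$ nested loops, each of which makes infinitely many passes in finite time.

### 7.1 Setting of the DVI

*Clocks.* The following spiral is a version of an example of Filippov [11]:
$$\dot c=\kappa(\sigma)\equiv\tfrac14(3\sigma^\perp-\sigma),\qquad\sigma\in\mathrm{Sgn}(c),\qquad c\in\mathbb R^2.$$
The velocity in the open first quadrant is $(-1,\frac12)$. The system is invariant under quarter turns. The half-axes are crossed at once, since for instance $\dot c_2\ge\frac12$ while $c_1>0$.

Hence the solution from $(d,0)$, with $d>0$, is unique until it reaches the origin. It spends the times $d$, $d/2$, $d/4$, $d/8$ in the four quadrants and arrives at $(d/16,0)$. We call this a *cycle of scale $d$*, and its four parts *phases*. After infinitely many cycles the solution reaches the origin, at time $2d$.

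*Assignments.* Let $w$ be a block of the state and let $b$ be a rational linear function of other blocks. The instruction $w\leftarrow b$ stands for $\dot w=-\eta$ with $\eta\in\mathrm{Sgn}(w-b)$. If $b$ stays constant, the solution is unique. It reaches $b$ in time $\|w-b\|_\infty$ and remains there.

*Counters.* Let $\mathbf m(k)$ be the vector of all monomials in $k=(k_1,\dots,k_r)$ up to a degree that is at least $\deg P$. Increasing $k_j$ by one acts linearly on $\mathbf m(k)$, and $P(k)$ is linear in $\mathbf m(k)$. So there are rational matrices $A_j$, a rational linear form $\beta$ and an integer $N>0$ such that
$$A_j\mathbf m(k)=\frac{\mathbf m(k+e_j)}N,\qquad\beta(\mathbf m(k))=\frac{P(k)}N,\qquad\|A_j\|_\infty\le\tfrac1{16},\qquad|\beta(z)|\le\|z\|_\infty.$$

*The system.* The state consists of clocks $c^j\in\mathbb R^2$ for $1\le j\le r$, together with registers $z^j$ and flags $y^j\in\mathbb R^2$ for $1\le j\le r+1$. Each register has the dimension of $\mathbf m$. We call $j$ the *level* of these variables. Let $\sigma^j\in\mathrm{Sgn}(c^j)$ and $\omega^j\in\mathrm{Sgn}(y^j)$ be relays.

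For $1\le j\le r$ and $1\le i\le4$, define *gates* recursively by
$$G^1\equiv1,\qquad g_i^j\equiv\max\{0,\min\{G^j,\pm\sigma_1^j,\pm\sigma_2^j\}\},\qquad G^{j+1}\equiv g_2^j,$$
where the two signs are those of the $i$-th quadrant. The gates control the following instructions.

| Gate | Instructions |
|---|---|
| $g_1^j$ | $z^{j+1}\leftarrow z^j/4$; also $\dot c^{j+1}=(\frac14,0)$ if $j<r$ |
| $g_2^j$ | $\dot c^{j+1}=\kappa(\sigma^{j+1})$ if $j<r$; $\ y^{r+1}\leftarrow(\beta(z^r),0)$ if $j=r$ |
| $g_3^j$ | $z^{j+1}\leftarrow A_jz^j$; $\ \dot y^{j+1}=(\omega^{j+1})^\perp$; $\ \dot y^j=(1-\lvert\omega_1^{j+1}\rvert,0)$ |
| $g_4^j$ | $z^j\leftarrow z^{j+1}$; $\ y^{j+1}\leftarrow0$ |

The first clock obeys $\dot c^1=\kappa(\sigma^1)$. The derivative of any other state component is the sum of the terms $\max\{-g,\min\{v,g\}\}$ over all instructions that give it a velocity $v$, where $g$ is the gate of the instruction. Every such $v$ lies in $[-1,1]$. So the term equals $v$ if $g=1$, and equals $0$ if $g=0$. This defines a relay system.

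Two properties follow directly from the definition of the gates.

(G1) If $G^j=1$, then at each level $l<j$ we have $g_2^l=1$, and the other three gates vanish.

(G2) If $G^j=1$ and $c^j$ is in the open $i$-th quadrant, then $g_i^j=1$ and the other gates of level $j$ vanish. If also $i\ne2$, then all gates of levels greater than $j$ vanish.

### 7.2 Analysis of the trajectory

Say that level $j\le r$ is *ready at scale $d$ for* $(k_1,\dots,k_j)$ if

- $c^j=(d,0)$;
- $z^j$ is a positive multiple of $\mathbf m(k_1,\dots,k_j,0,\dots,0)$;
- $\|z^j\|_\infty\le d/16$ and $\|z^{j+1}\|_\infty\le d/16$;
- all variables of level greater than $j$, other than $z^{j+1}$, vanish.

**Lemma 7.1** *Consider a weak solution with $G^j=1$ almost everywhere on $[t_0,t_0+2d_0]$. Suppose that at time $t_0$ level $j$ is ready at scale $d_0$ for $(k_1,\dots,k_{j-1},0)$. Then the variables of level at least $j$ are determined on this interval by their initial values. At its end they all vanish, except for $y^j$, which has increased by*
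$$\Big(\frac{d_0}4\sum_{k_j:\ \neg R_{j+1}(k_1,\dots,k_j)}16^{-k_j},\ 0\Big).$$
*The registers and flags of level less than $j$ do not change.*

*Proof* We use downward induction on $j$, starting from $j=r$. By (G1), the only active instructions of levels less than $j$ are those that run the clocks up to $c^j$. This proves the last assertion. It also shows that $c^j$ performs cycles of scales $d_0\,16^{-k_j}$ for $k_j=0,1,\dots$.

Suppose that level $j$ is ready at scale $d$ for $(k_1,\dots,k_j)$ at the start of a cycle. We follow the four phases, using (G2). In each assignment below, the source is constant and its distance from the target is at most $d/8$. So the assignment is completed within its phase.

*Phase 1.* This phase sets $z^{j+1}=z^j/4$. If $j<r$, it also sets $c^{j+1}=(d/4,0)$, and level $j+1$ is then ready at scale $d/4$ for $(k_1,\dots,k_j,0)$.

*Phase 2.* This phase lasts $d/2=2(d/4)$, and $G^{j+1}=1$ during it. At its end,
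$$y^{j+1}=(\rho,0),\qquad|\rho|\le d/15,\qquad \rho\ne0\iff R_{j+1}(k_1,\dots,k_j).$$
For $j=r$ this holds with $\rho=\beta(z^r)$. For $j<r$ it follows from the induction hypothesis, which also shows that all other variables of level greater than $j$ vanish at the end of the phase. In both cases $z^j$ and $y^j$ are unchanged.

*Phase 3.* This phase sets $z^{j+1}=A_jz^j$. By Lemma 6.2, the flag $y^{j+1}$ moves in a unique way and keeps its $1$-norm. The flag $y^j$ increases by $(d/4,0)$ if $\rho=0$, and is unchanged otherwise.

*Phase 4.* This phase copies $z^{j+1}$ into $z^j$ and resets $y^{j+1}$ to $0$.

Since $\|A_j\|_\infty\le1/16$, level $j$ is now ready at scale $d/16$ for $(k_1,\dots,k_j+1)$. By induction on $k_j$, the description applies to every cycle. This determines the variables on $[t_0,t_0+2d_0)$. Their values at the right endpoint follow by continuity along the starting times of the cycles. □

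**Theorem 7.1** *For every arithmetical set $S\subseteq\mathbb N$ there is a time-invariant affine DVI (6.1), with rational data and a rational initial state, that has exactly one state trajectory on $[0,8]$ among all weak solutions. This trajectory satisfies*
$$x_1(8)=\sum_{k\in S}16^{-k}.$$

*Proof* Write $S$ in the form (7.1), and convert the relay system above by Lemma 6.1. Start from $c^1=(4,0)$ and $z^1=\mathbf m(0)/4$, with all other variables zero. A weak solution exists by Theorem 4.2(b). Level 1 is ready at scale 4 for $k_1=0$. So Lemma 7.1 gives the uniqueness of the state trajectory and the stated value for $x_1\equiv y_1^1$. □

**Corollary 7.1** *There is a DVI (6.1) with rational data, a rational initial state and a unique state trajectory on $[0,8]$, such that no computable sequence of rational vectors converges to $x(8)$. There is also a linear complementarity system with these properties.*

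*Proof* Let $S$ be the set of indices of the Turing machines that halt on every input. This set is arithmetical and $\Pi^0_2$-complete. By Shoenfield's limit lemma, its indicator function is not the pointwise limit of a computable sequence of functions [19].

Suppose that a computable sequence of rationals $r_i$ converges to $x_1(8)$. Fix $k$. Since $\sum_{l>k}16^{k-l}=1/15$, the integer nearest to $16^kr_i$ equals $\sum_{l\in S,\,l\le k}16^{k-l}$ for all large $i$. This integer is odd exactly when $k\in S$. So the indicator of $S$ is such a pointwise limit, a contradiction.

For the last assertion, put $v=u+\mathbf 1$ and $F=q+Cx+Du$. The VI in (6.1) is equivalent to
$$0\le v\perp F+\mu\ge0,\qquad 0\le\mu\perp\mathbf 2-v\ge0,$$
where necessarily $\mu=\max(-F,0)$. The resulting linear complementarity system has the same state trajectories. □

The corollary applies to any algorithm that produces successive rational approximations from the data. This includes time stepping with any computable rule for choosing the steps and the VI solutions, as well as smoothing, regularization and event detection. No rate or error bound is demanded of the algorithm.

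The only hypothesis of [16, Theorem 7.4(b)] that (6.1) lacks is the positive semidefiniteness of $D$. In its relay form, the same example has a monotone VI and a right-hand side that is piecewise affine in the algebraic variable. Thus neither monotonicity nor linearity in $u$ can simply be removed from that convergence theory.

## 8 Concluding remarks

For continuous semialgebraic data on a compact convex set, the initial-value DVI is locally solvable for the same topological reason as the static VI. Monotonicity and index play no part in this. Without monotonicity, however, existence can fail for $C^\infty$ coefficients and for boundary-value problems, and a unique solution can lie beyond the reach of every algorithm.

Two questions are not settled here. The first is whether Theorem 4.2 holds for arbitrary real analytic dependence on $(x,u)$. Our proof uses Theorem 4.1, which concerns polynomial systems. The second is to find conditions weaker than monotonicity under which a convergent method exists. Such conditions must exclude the systems of Sect. 7, whose matrices are triangular with nonnegative diagonal. In particular, the $P_0$ property is not enough.
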